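# Minimax Robust Hypothesis Testing at All Thresholds with a Single Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Huber's uncertainty classes, one statistic is minimax at every threshold. For relative entropy balls, the minimax rule is randomized, it must be redesigned whenever the prior probabilities change, and least favorable distributions in Huber's sense generally do not exist. It is shown that all these rules are nevertheless threshold tests of a single statistic, which depends on the observation and on one independent uniform variable. This statistic is the likelihood ratio of two distributions on the extended sample space, and they bound both error probabilities tightly at every threshold. The result holds for arbitrary positive nominal densities and for a class of divergences containing all power divergences. It fails for some smooth divergences that are arbitrarily close to the relative entropy. Consequences include a p-value that is maximin at every level, a minimax statistic for combined modeling errors and outliers, and nonasymptotic error bounds for fixed sample size and sequential tests.

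## I. Introduction

A detector is usually built in two steps. The data are reduced to a statistic, and a threshold is then set according to the prior probabilities or the tolerated false alarm rate. For simple hypotheses this separation costs nothing, because the likelihood ratio is optimal at every threshold. The same fact allows evidence to be reported as a p-value and accumulated over several samples.

Huber [1] showed that the separation survives under contamination and total variation uncertainty. His classes contain least favorable distributions (LFDs) $\hat Q_0,\hat Q_1$, whose likelihood ratio $\hat l$ satisfies
$$Q_0[\hat l>t]\le \hat Q_0[\hat l>t],\qquad Q_1[\hat l\le t]\le \hat Q_1[\hat l\le t]\tag{1}$$
for every $t$ and all admissible $Q_0,Q_1$. Huber and Strassen [2] extended this to 2-alternating capacities and proved a partial converse.

Divergence balls, which describe modeling errors, lie outside this theory. Levy [3] found the minimax rule for symmetric Kullback–Leibler (KL) balls. Gül and Zoubir removed his assumptions [4], calling the result the (m)-test, and later treated $\alpha$-divergences with arbitrary priors [5]. These rules randomize over an interval of likelihood ratios, and their worst-case densities depend on the prior.

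The failure of (1) is the reason given in [4] why the (m)-test loses its guarantee for repeated and sequential observations; see also [7], [8]. For Hellinger balls the failure was observed by Birgé, see [11]. Two remedies have been studied. Fauß, Zoubir and Poor [6] replace the balls by density bands having the same worst-case densities. These bands depend on the prior and need not contain the balls. Gül [9], [10] optimizes error exponents and relates the resulting designs to finite-sample LFDs when the latter exist.

In this paper a different question is asked: *are the minimax rules for different priors the threshold tests of one randomized statistic?* This requires the rules to be nested, which the minimax theorem does not provide. An abstract pair of distributions whose Bayes risk equals the minimax risk for all priors always exists, as is familiar from the comparison of experiments [12] and from differential privacy [13]. The issue is whether a statistic of the data can serve as its likelihood ratio. It is proven that this is the case for KL balls and many others, but not for all divergence balls.

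The paper is organized as follows. In Sec. II, the statistic is constructed and the limits of the construction are examined. In Sec. III, outliers are added to the model. In Sec. IV, fixed sample size and sequential tests are treated. Sec. V concludes the paper.

## II. A Robust Likelihood Ratio for Modeling Errors

Let $F_0,F_1$ be probability measures on $(\Omega,\mathscr A)$ with positive densities $f_0,f_1$ with respect to $\mu$, and let $l=f_1/f_0$. The symbol $d\mu$ is omitted from integrals.

A *generator* is a strictly convex, continuously differentiable function $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$. It is extended by $\phi(0)=\phi(0+)$. The uncertainty classes are the sets of probability densities
$$\mathcal G_j=\Big\{g:\int\phi_j(g/f_j)f_j\le\varepsilon_j\Big\},\qquad j\in\{0,1\},\tag{2}$$
where $\varepsilon_j\ge0$ and $\varepsilon_0+\varepsilon_1>0$. For a decision rule $\delta:\Omega\to[0,1]$ and prior odds $\rho=P(\mathcal H_0)/P(\mathcal H_1)$, define
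$$\alpha(\delta)=\sup_{g\in\mathcal G_0}\int\delta g,\qquad \beta(\delta)=\sup_{g\in\mathcal G_1}\int(1-\delta)g,\qquad V(\rho)=\min_\delta\,[\rho\alpha(\delta)+\beta(\delta)].\tag{3}$$
The minimum is attained by weak\* compactness and lower semicontinuity. A minimizer is called *minimax for $\rho$*. The function $V$ is concave and nondecreasing, $V(\rho)/\rho$ is nonincreasing, and
$$\int\min\{\rho f_0,f_1\}\le V(\rho)\le\min\{\rho,1\}.\tag{4}$$

It is assumed throughout that the hypotheses are distinguishable, i.e., $V(1)<1$. Then
$$I=\{\rho:V(\rho)<\min\{\rho,1\}\}=(\rho_l,\rho_u)$$
is an open interval containing $1$. Outside $I$, a constant rule is minimax.

**Condition (B).** With $\Psi(s)=\phi'(e^s)$, both functions
$$s\mapsto(\Psi(s)-\Psi(s_*))^+\quad\text{and}\quad s\mapsto(\Psi(s_*)-\Psi(s))^+$$
are log-concave for every $s_*\in\mathbb R$.

*Remark II.1.* This is a version of the bi-log-concavity of [14]. It holds whenever $\phi''(e^s)$ is log-concave, since indefinite integrals of log-concave functions are log-concave [15]. Examples are:

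- the power divergences, $\phi''(r)\propto r^{a-2}$ with $a\in\mathbb R$, which give the KL, reverse KL, $\chi^2$, Hellinger and Rényi balls;
- the Jensen–Shannon divergence, $\phi''(r)\propto 1/(r(1+r))$;
- the triangular discrimination, $\phi''(r)\propto(1+r)^{-3}$.

Let $\lambda$ be the uniform distribution on $(0,1)$, and let $U\sim\lambda$ be independent of the observation $Y$.

**Theorem II.1.** *For arbitrary generators, the following holds.*

*1) For each $\rho\in I$, the minimax rule $\delta_\rho$ is unique a.e. and takes each of the values $0$ and $1$ with positive probability. Its worst-case densities are unique, have divergence exactly $\varepsilon_j$, and are of the form*
$$\hat g_j=r_{j,\rho}(\delta_\rho)f_j,\tag{5}$$
*where $r_{j,\rho}:[0,1]\to(0,\infty)$ and $\phi_j'\circ r_{j,\rho}$ is affine. The function $r_{0,\rho}$ is strictly increasing and $r_{1,\rho}$ is strictly decreasing, except that $r_{j,\rho}\equiv1$ if $\varepsilon_j=0$. With $L_\rho=\rho\,r_{0,\rho}/r_{1,\rho}$, the rule is determined by*
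$$\{\delta_\rho>v\}=\{l>L_\rho(v)\},\qquad 0\le v<1.\tag{6}$$

*Assume in addition that both generators satisfy (B), or that one radius is zero. Then the following statements hold as well.*

*2) For each $v$, $r_{0,\rho}(v)$ is nondecreasing and $r_{1,\rho}(v)$ is nonincreasing in $\rho$. Hence $L_\rho(v)/\rho$ is nondecreasing, and the rules $\delta_\rho$ are nested.*

*3) Define*
$$\Lambda(y,u)=\sup\{\rho\in I:L_\rho(u)<l(y)\},\qquad\sup\emptyset:=\rho_l.\tag{7}$$
*For every $\rho>0$, deciding for $\mathcal H_1$ when $\Lambda(Y,U)>\rho$ is minimax for $\rho$.*

*4) There are probability measures $\hat Q_0,\hat Q_1$ on $\Omega\times(0,1)$ with $d\hat Q_1/d\hat Q_0=\Lambda$ such that, for every $t>0$,*
$$\sup_{G\in\mathcal G_0}(G\times\lambda)[\Lambda>t]=\hat Q_0[\Lambda>t],\qquad \sup_{G\in\mathcal G_1}(G\times\lambda)[\Lambda\le t]=\hat Q_1[\Lambda\le t].\tag{8}$$

The form (5) is known from Lagrangian calculations [3]–[6]. Part 1 is proven here because existence, positivity and uniqueness are needed without regularity assumptions. Parts 2–4 are the new assertions. The proof has four stages.

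### A. Maximization stage

Fix $\rho\in I$ and a minimax rule $\delta$. For $\eta>0$, let $\delta^\eta=\min\{1,(1+\eta)\delta\}$ and $B=\{\delta^\eta=1\}$.

Given $g\in\mathcal G_1$, lower it to $\min\{g,f_1\}$ on $B$, and return the removed mass to the set $\{g<f_1\}$ without exceeding $f_1$. This does not increase the divergence and does not decrease $\int(1-\delta^\eta)g$. Hence, only densities with $g\le f_1$ on $B$ matter for $\beta(\delta^\eta)$. Since
$$\delta^\eta\le(1+\eta)\delta,\qquad 1-\delta^\eta\le(1+\eta)(1-\delta)-\eta+\eta\mathbf 1_B,$$
it follows that $V(\rho)\le(1+\eta)V(\rho)-\eta+\eta F_1[B]$. Letting $\eta\downarrow0$ gives
$$F_1[\delta=1]\ge1-V(\rho)>0.$$
Exchanging the hypotheses gives $F_0[\delta=0]>0$.

Suppose $\varepsilon_0>0$. Let $A$ be the inverse of $\phi_0'$, extended by zero to the left of its domain. Because $F_0[\delta=1]>0$, for each $t\ge0$ there is a unique $x(t)<\phi_0'(\infty)-t$ such that
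$$X_t=A(x(t)+t\delta)$$
has mean one under $F_0$. By monotonicity and bounded convergence, $x(t)$ and $D(t)=\int\phi_0(X_t)f_0$ are continuous, and $D(0)=0$.

Convexity gives
$$B_t(X):=\phi_0(X)-\phi_0(X_t)-(x(t)+t\delta)(X-X_t)\ge0,$$
with equality only where $X=X_t$. For any density $Xf_0$ of finite divergence,
$$t\int\delta(X_t-X)f_0=\int B_t(X)f_0+D(t)-\int\phi_0(X)f_0.\tag{9}$$

If $D(t)\le\varepsilon_0$ for all $t$, then letting $t\to\infty$ in (9) gives $\alpha(\delta)\ge\int\delta Xf_0$ for every such $X$. Positive two-valued functions $X$ that concentrate on $\{\delta=1\}$ then give $\alpha(\delta)=1$, contradicting $V(\rho)<\rho$. Therefore $D(t)=\varepsilon_0$ for some $t>0$.

By (9), $\hat g_0=X_tf_0$ is the unique maximizer in $\alpha(\delta)$. Along any maximizing sequence, $\int B_t(X)f_0\to0$. This implies $X\to X_t$ in probability, and hence in $L^1(F_0)$ by Scheffé's lemma.

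The same argument applies to $1-\delta$ and $\mathcal G_1$. A zero radius gives $\hat g_j=f_j$. Thus $\hat g_j=r_j(\delta)f_j$, where the positivity of $r_j$ remains to be shown.

### B. Minimization stage

Let $\delta^*$ be any rule. Densities that attain $\alpha(\delta+\eta(\delta^*-\delta))$ up to $\eta^2$ form a maximizing sequence for $\alpha(\delta)$ as $\eta\downarrow0$. Their $L^1$ convergence gives
$$\alpha(\delta+\eta(\delta^*-\delta))\le\alpha(\delta)+\eta\int(\delta^*-\delta)\hat g_0+o(\eta).$$
Together with the corresponding bound for $\beta$, minimality of $\delta$ yields $\int(\delta^*-\delta)(\rho\hat g_0-\hat g_1)\ge0$. Hence $\delta=1$ where $\hat g_1>\rho\hat g_0$, and $\delta=0$ where $\hat g_1<\rho\hat g_0$. Consequently,
$$\int(\rho\hat g_0-\hat g_1)^+=\rho-V(\rho)>0,\qquad\int(\hat g_1-\rho\hat g_0)^+=1-V(\rho)>0.\tag{10}$$

The first integrand is supported on $\{\delta=0\}$, so $r_0(0)>0$. Likewise $r_1(1)>0$. This proves the stated properties of $r_j$ and shows that $L=\rho r_0/r_1$ is strictly increasing. If $\delta>v\ge0$, then $l\ge L(\delta)>L(v)$. If $\delta\le v<1$, then $l\le L(\delta)\le L(v)$. This proves (6).

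If $\delta^*$ is also minimax, then
$$V(\rho)\le\rho\int\delta^*\hat g_0+\int(1-\delta^*)\hat g_1\le\rho\alpha(\delta^*)+\beta(\delta^*)=V(\rho),$$
so $\delta^*$ has the same worst-case densities. Choose $j$ with $\varepsilon_j>0$. Both rules are affine functions of $\phi_j'(\hat g_j/f_j)$ with slopes of the same sign, and both have essential infimum $0$ and supremum $1$. They are therefore equal, and part 1 is proven.

### C. Comparison stage

Let $\rho<\tilde\rho$ belong to $I$. The objects associated with $\rho$ are denoted by $\delta,g_j,r_j$, and those associated with $\tilde\rho$ carry a tilde.

It suffices to prove $\tilde r_0\ge r_0$, since the assertion for $r_1$ follows by exchanging the hypotheses. As $\phi_0'(\tilde r_0)-\phi_0'(r_0)$ is affine, only the endpoints $v\in\{0,1\}$ need to be examined. An endpoint is called *reversed* if $\tilde r_0(v)<r_0(v)$.

**Lemma II.2.** *At a reversed endpoint, $\tilde r_1(v)<r_1(v)$.*

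*Proof.* Let $H_0(a,b)=\int(\rho af_0-bf_1)^+$. Since $\tilde g_1\ge\tilde\rho\tilde g_0>\rho\tilde g_0$ outside $\{\tilde\delta=0\}$,
$$\begin{aligned}H_0(\tilde r_0(0),\tilde r_1(0))&\ge\int(\rho\tilde g_0-\tilde g_1)^+\ge\int(1-\delta)(\rho\tilde g_0-\tilde g_1)\\&\ge\rho-V(\rho)=H_0(r_0(0),r_1(0))>0.\end{aligned}$$
The equality follows from (6) and (10). The resulting inequality is impossible if $\tilde r_0(0)<r_0(0)$ and $\tilde r_1(0)\ge r_1(0)$.

Similarly, let $H_1(a,b)=\int(bf_1-\tilde\rho af_0)^+$. Then
$$\begin{aligned}H_1(r_0(1),r_1(1))&\ge\int(g_1-\tilde\rho g_0)^+\ge\int\tilde\delta(g_1-\tilde\rho g_0)\\&\ge1-V(\tilde\rho)=H_1(\tilde r_0(1),\tilde r_1(1))>0.\end{aligned}$$
This is impossible if $\tilde r_0(1)<r_0(1)$ and $\tilde r_1(1)\ge r_1(1)$. ∎

If $\varepsilon_0=0$, no endpoint is reversed. If $\varepsilon_1=0$, the same follows from the lemma. Assume now that both radii are positive, that (B) holds, and that some endpoint is reversed. A contradiction will be obtained from the cut criterion of Karlin and Novikoff [16].

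*Moment constraints.* Define
$$S(r)=F_0[r_0(\delta)>r],\qquad\tilde S(r)=F_0[\tilde r_0(\tilde\delta)>r].$$
The two random variables take values in a compact subinterval of $(0,\infty)$. Their distributions differ, because their smallest or their largest values differ. Both have mean $1$ and $\phi_0$-moment $\varepsilon_0$. Therefore, for every $r_*>0$,
$$\int_0^\infty\big(\phi_0'(r)-\phi_0'(r_*)\big)\big(\tilde S(r)-S(r)\big)\,dr=0.\tag{11}$$
Since $\phi_0'$ is strictly increasing, $\tilde S-S$ must change sign at least twice. It will be shown that it changes sign at most once.

*The common range.* Let
$$J=[m,M]=[r_0(0),r_0(1)]\cap[\tilde r_0(0),\tilde r_0(1)].$$
This interval contains $1$ in its interior. With $\Psi(s)=\phi_1'(e^s)$, set
$$s(r)=\ln r_1(r_0^{-1}(r)),\qquad z(r)=\Psi(s(r)),\qquad r\in J,$$
and define $\tilde s,\tilde z$ in the same way. Both $z$ and $\tilde z$ are strictly decreasing affine functions of $\phi_0'(r)$. By (6), for $m\le r<M$,
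$$S(r)=F_0[l>\rho re^{-s(r)}],\qquad\tilde S(r)=F_0[l>\tilde\rho re^{-\tilde s(r)}].$$
Put $\theta=\ln(\tilde\rho/\rho)>0$ and
$$E=\{r\in J:\tilde z(r)>\Psi(s(r)+\theta)\}\subset\{\tilde z>z\}.$$
On $[m,M)$, it follows that $\tilde S\ge S$ inside $E$ and $\tilde S\le S$ outside $E$.

*The endpoints.* If $0$ is reversed, then $m=r_0(0)$ and $\tilde S\le S=1$ below $m$. Moreover, Lemma II.2 gives
$$\tilde z(m)\le\phi_1'(\tilde r_1(0))<\phi_1'(r_1(0))=z(m).$$
If $0$ is not reversed, then $\tilde S=1\ge S$ below $m$.

If $1$ is reversed, then $M=\tilde r_0(1)$ and $\tilde S=0\le S$ above $M$. Moreover,
$$\tilde z(M)=\phi_1'(\tilde r_1(1))<\phi_1'(r_1(1))\le z(M).$$
If $1$ is not reversed, then $\tilde S\ge0=S$ above $M$.

If both endpoints are reversed, affinity gives $\tilde z<z$ throughout $J$. Then $E$ is empty and $\tilde S\le S$ everywhere, contradicting (11). If exactly one is reversed and $E$ is empty, there is at most one sign change, again a contradiction.

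*The remaining case.* Let exactly one endpoint be reversed, and let $E$ be nonempty. Then $z$ and $\tilde z$ cross once in $J$, at a value $z_*=\Psi(s_*)$, and
$$\tilde z-z_*=\kappa(z-z_*)$$
for some $\kappa>0$. The set $E$ lies on the side of the crossing opposite to the reversed endpoint.

- If $0$ is reversed, this side is $\{s<s_*\}$. With $h=(z_*-\Psi)^+$, a point on this side belongs to $E$ exactly when $h(s+\theta)/h(s)>\kappa$.
- If $1$ is reversed, this side is $\{s>s_*\}$. With $h=(\Psi-z_*)^+$, a point on this side belongs to $E$ exactly when $h(s+\theta)/h(s)<\kappa$.

By (B), $h(s+\theta)/h(s)$ is nonincreasing in $s$, and $s(r)$ is decreasing in $r$. Hence $E$ is an interval containing $M$ in the first case, and an interval containing $m$ in the second. In either case, $\tilde S-S$ changes sign at most once on $(0,\infty)$. This contradicts (11) and proves part 2.

### D. Construction stage

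By part 2, the supremum in (7) may be taken over rational $\rho$, so $\Lambda$ is measurable. For positive $t\in[\rho_l,\rho_u)$, (6) gives
$$\lambda\{u:\Lambda(y,u)>t\}=\lim_{\rho\downarrow t}\delta_\rho(y).$$
This rule is minimax for $t$, because $V$ is continuous and $\alpha,\beta$ are lower semicontinuous under pointwise limits. For $t<\rho_l$ the test always decides for $\mathcal H_1$, and for $t\ge\rho_u$ it always decides for $\mathcal H_0$. This proves part 3.

Let $\alpha_t,\beta_t$ be the two suprema in (8). By part 3, $V(\rho)\le\rho\alpha_t+\beta_t$, with equality at $\rho=t$. Thus $\alpha_t$ is a supergradient of $V$ at $t$. It is right-continuous in $t$, since suprema commute with increasing limits. Therefore
$$\alpha_t=V'_+(t),\qquad\beta_t=V(t)-tV'_+(t).\tag{12}$$

By (4), $V(0+)=0$, $V'_+(0+)=1$ and $V(\infty)=1$. Hence
$$P_0((t,\infty))=V'_+(t),\qquad P_1(dt)=t\,P_0(dt)\tag{13}$$
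define probability measures on $(0,\infty)$. They are concentrated on $[\rho_l,\rho_u]$ and satisfy
$$V(\rho)=\int\min\{\rho,t\}\,P_0(dt),\qquad P_1((0,t])=\beta_t.$$

It remains to lift this pair to $\Omega\times(0,1)$. Let $\nu$ be the distribution of $\Lambda$ under $F_0\times\lambda$. For $\rho<\tilde\rho$ in $I$, evaluating both rules at the worst-case density for $\rho$ gives
$$P_0((\rho,\tilde\rho])=\alpha(\delta_\rho)-\alpha(\delta_{\tilde\rho})\le r_{0,\rho}(1)\,\nu((\rho,\tilde\rho]).$$
The factor $r_{0,\rho}(1)$ is locally bounded by part 2, so $P_0\ll\nu$ on $I$. At those ends of $I$ that lie in $(0,\infty)$, the inclusions $f_j\in\mathcal G_j$ give
$$P_0(\{\rho_l\})\le(F_0\times\lambda)[\Lambda=\rho_l],\qquad P_1(\{\rho_u\})\le(F_1\times\lambda)[\Lambda=\rho_u].$$
Since $F_0$ and $F_1$ are equivalent, $P_0\ll\nu$ everywhere. Define
$$d\hat Q_0=\frac{dP_0}{d\nu}(\Lambda)\,d(F_0\times\lambda),\qquad d\hat Q_1=\Lambda\,d\hat Q_0.$$
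Then $\Lambda$ has distribution $P_j$ under $\hat Q_j$, and (8) follows. This completes the proof of Theorem II.1. ∎

The additional assumption of the theorem is kept from here on, except in Sec. II-G.

### E. The (m)-test and a maximin p-value

For KL balls, $\phi_j'=\ln$, so $\ln L_\rho$ is affine. With $l_l(\rho)=L_\rho(0)$ and $l_u(\rho)=L_\rho(1)$, the rule $\delta_\rho$ is $\ln(l/l_l)/\ln(l_u/l_l)$ clipped to $[0,1]$. For $\rho=1$ this is the (m)-test of [4]. The statistic $\Lambda$ is the value of $\rho$ at which the increasing function
$$\rho\mapsto l_l(\rho)^{1-U}\,l_u(\rho)^{U}$$
crosses $l(Y)$. It can therefore be evaluated by bisection from two precomputed curves.

**Corollary II.3.** *Let $U'$ be a further independent uniform variable, and let*
$$p=P_0((\Lambda,\infty))+U'P_0(\{\Lambda\}).$$
*For every $a\in(0,1)$, the test $\{p\le a\}$ has worst-case false alarm probability at most $a$. Among all such tests, it has the smallest worst-case miss detection probability.*

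*Proof.* The test is the Neyman–Pearson test of size $a$ for $(P_0,P_1)$, with some threshold $\rho$. Its rejection probability is nondecreasing in $\Lambda$, so (8) gives $\alpha\le a$ and $\beta\le V(\rho)-\rho a$. By (3), every rule with $\alpha\le a$ has $\beta\ge V(\rho)-\rho a$. ∎

### F. Necessity of randomization

**Proposition II.4.** *The rules $\delta_\rho$, $\rho\in I$, are all deterministic if and only if $l$ takes only two values a.e.*

*Proof.* Each $\delta_\rho$ is a function of $l$ that takes both values $0$ and $1$. This proves sufficiency.

Conversely, suppose that all the rules are deterministic. By (6), each equals $\mathbf 1\{l>q\}$ a.e. for some rational $q$. Hence $\int\delta_\rho f_0$ takes only countably many values. It is also continuous in $\rho$, since one-sided limits of the nested rules are minimax and the minimax rule is unique. It is therefore constant, so neither $\delta_\rho=\delta$ nor $\hat g_j$ depends on $\rho$.

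On $\{\delta=1\}$, the inequality $\hat g_1\ge\rho\hat g_0$ holds for all $\rho\in I$, so $\rho_u<\infty$. Letting $\rho\uparrow\rho_u$ in (10) shows that $\hat g_1=\rho_u\hat g_0$ on this set. By (5), $l$ is constant there. The same argument applies to $\{\delta=0\}$. ∎

*Remark II.2.* Without randomization, all discrimination can be lost. Consider KL balls of equal radius $\varepsilon$ around $\mathcal N(-1,1)$ and $\mathcal N(1,1)$. They are convex and weakly compact in $L^1$, and they are disjoint when $\varepsilon$ is below the Chernoff distance $1/2$. Hence $V(1)<1$ for $\varepsilon<1/2$.

Among deterministic rules, half-lines suffice by the Neyman–Pearson lemma. The Chernoff distance of the resulting Bernoulli pair is continuous in the threshold, is strictly smaller than $1/2$, and vanishes at $\pm\infty$. For $\varepsilon$ close to $1/2$, the two quantized balls therefore intersect for every threshold, and every deterministic rule has $\alpha+\beta\ge1$. Any classes on $\Omega$ that contain these balls and satisfy (1) then have identical LFDs. On $\Omega\times(0,1)$, Theorem II.1 retains the entire risk curve $V$.

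### G. Limits of the result for other distances

Some condition on the generators is needed when both radii are positive.

**Proposition II.5.** *There are smooth generators $\phi$, with $\phi''>0$ and $\sup_r|\phi'(r)-\ln r|$ arbitrarily small, for which the following holds. For $\phi_0=\phi_1=\phi$ and suitable radii and nominal distributions on five points, the minimax rules are not nested. In particular, no statistic is minimax at all thresholds, and no p-value is maximin at all levels.*

*Proof.* Let $\Omega=\{0,\frac14,\frac12,\frac34,1\}$, $\delta(y)=y$ and
$$g_0=\tfrac1{12}(2,1,1,7,1),\qquad g_1=\tfrac1{12}(1,1,1,7,2).$$
Set $r_0(y)=c_0e^{t_0y}$, $r_1(y)=c_1e^{-t_1y}$ and $f_j=g_j/r_j$, where $c_j$ normalizes $f_j$. Take $t_0=4\ln2$. Then $c_0=59/192$, so no value of $r_0$ on $\Omega$ equals $1$. For small $t_1>0$, the ten numbers $r_j(y)$ are distinct.

Modify $r\ln r-r+1$ in small neighborhoods of these numbers, keeping its value and slope at each of them, so that
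$$r_j(y)\,\phi''(r_j(y))=t_j\tau_j(y),\qquad\tau_0=(14,\tfrac12,\tfrac18,\tfrac76,13),\quad\tau_1=(\tfrac14,2,\tfrac19,56,\tfrac25).$$
This is achieved by a smooth local change of the second derivative that keeps it positive and preserves its zeroth and first moments on each side of each point. Shrinking the neighborhoods makes $\phi'-\ln$ arbitrarily small. Let $\varepsilon_j$ be the divergence of $g_j$ from $f_j$.

Consider seven unknowns: the three inner values of $\delta$, and two affine functions $x_j$, which define $g_j=(\phi')^{-1}(x_j(\delta))f_j$. Impose seven equations: $g_1=\rho g_0$ at the inner points, and total mass $1$ and divergence $\varepsilon_j$ for each $g_j$. The objects above solve this system at $\rho=1$. Every nearby solution is a saddle point, because the $g_j$ are maximizers by (9) and $\delta$ is their likelihood ratio test. In particular, $V(1)=11/12$.

Let a dot denote differentiation with respect to $\ln\rho$ at $\rho=1$. Put
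$$\xi=-\dot\delta,\qquad u_0=\dot x_0/t_0,\qquad u_1=-\dot x_1/t_1,\qquad e_j=(\xi-u_j)/\tau_j.$$
Then $\dot g_0=-e_0g_0$ and $\dot g_1=e_1g_1$. The linearized system is
$$e_0+e_1=1\ \text{ at the inner points},\qquad\sum_yg_je_j=\sum_y y\,g_je_j=0,\tag{14}$$
where the $u_j$ are affine and $\xi(0)=\xi(1)=0$.

For a solution of the homogeneous system,
$$\sum_{j,y}g_j\tau_je_j^2=\sum_{j,y}g_je_j(\xi-u_j)=0.$$
Thus $\xi=u_0=u_1$, and all three vanish by the boundary conditions. The implicit function theorem therefore applies.

The solution of (14) is
$$\xi=(0,-1,2,9,0),\qquad u_0(y)=20y-7,\qquad u_1(y)=1.$$
Indeed, these values give
$$12g_0e_0=(1,2,-8,6,-1),\qquad12g_1e_1=(-4,-1,9,1,-5).$$
Both vectors are orthogonal to $1$ and $y$, and their inner entries add up to $(1,1,7)$.

Hence, as $\rho$ increases from $1$, $\delta_\rho(\frac14)$ increases while $\delta_\rho(\frac12)$ decreases. Each $\delta_\rho$ is the unique minimax rule for $\rho$, and therefore also the unique maximin rule of level $\alpha(\delta_\rho)$. Threshold tests of one statistic are nested, so they cannot realize these rules. ∎

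Condition (B) is not claimed to be necessary. The symmetrized KL and symmetrized $\chi^2$ distances mentioned in [4] do not satisfy it. For these two distances, the case of two positive radii is left open.

## III. Extension to the Composite Uncertainty Model

The composite classes of [4] are
$$\mathcal F_j=\{(1-\gamma_j)G+\gamma_jH:\ G\in\mathcal G_j,\ H\text{ any probability measure}\},$$
where $0<\gamma_j<1$. The construction proposed there clips the likelihood ratio of the inner LFDs. It presupposes (1) for the inner classes, which divergence balls generally lack. With $\Lambda$ in place of that likelihood ratio, clipping is valid at every threshold. Put
$$b=\frac{1-\gamma_1}{1-\gamma_0},\qquad W(\rho)=\rho\gamma_0+\gamma_1+(1-\gamma_1)V(\rho/b).$$

**Proposition III.1.** *The minimax risk for $\mathcal F_0,\mathcal F_1$ is $\min\{\rho,1,W(\rho)\}$. The classes are thus distinguishable exactly when $W(1)<1$. In that case, let $c_l<1<c_u$ solve $W(c_l)=c_l$ and $W(c_u)=1$, and put*
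$$\Lambda_c=\min\{c_u,\max\{c_l,b\Lambda\}\}.$$
*Then $\{\Lambda_c>\rho\}$ is minimax for every $\rho>0$.*

*Proof.* A constant rule has risk at least $\min\{\rho,1\}$. Write a nonconstant rule as $\delta=i+(s-i)\delta^*$, where $i=\inf\delta$ and $s=\sup\delta$. Since $\inf\delta^*=0$ and $\sup\delta^*=1$, its worst-case risk is
$$i\rho+(1-s)+(s-i)\big[\rho\gamma_0+\gamma_1+\rho(1-\gamma_0)\alpha(\delta^*)+(1-\gamma_1)\beta(\delta^*)\big].$$
The bracket is at least $W(\rho)$, which proves the lower bound. The two constant decisions have risks $\rho$ and $1$, and $\{b\Lambda>\rho\}$ has risk at most $W(\rho)$ by Theorem II.1. Hence the bound is attained.

Finally, $W$ increases strictly from $\gamma_1$ to infinity, and $W(\rho)/\rho$ decreases strictly. Thus $c_l,c_u$ exist and are unique, and $\{\Lambda_c>\rho\}$ selects the best of the three rules for every $\rho$. ∎

## IV. Fixed Sample Size and Sequential Tests

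Let $\mathcal Q_0,\mathcal Q_1$ consist of all probability measures on $\Omega\times(0,1)$ that satisfy (1) with $\hat l=\Lambda$ and the pair $\hat Q_j$ of Theorem II.1. By (8), $\mathcal Q_j$ contains $G\times\lambda$ for every $G\in\mathcal G_j$.

Suppose that, under $\mathcal H_j$, the conditional distribution of $(Y_i,U_i)$ given the past belongs to $\mathcal Q_j$. This covers observations whose conditional distributions vary arbitrarily within $\mathcal G_j$, with a fresh uniform variable drawn for each sample. Define
$$S_n=\sum_{i=1}^n\ln\Lambda(Y_i,U_i).$$

**Theorem IV.1.**

*1) Both error probabilities of the test $\{S_n>\ln\rho\}$ are maximized by i.i.d. sampling from $\hat Q_0$ and $\hat Q_1$. The same holds for the sequential probability ratio test based on $S_n$, with any thresholds. In particular, $\{S_n>\ln\rho\}$ is minimax for $\mathcal Q_0,\mathcal Q_1$ for every $n$ and $\rho$.*

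*2) For $n=1$, the minimax risk of $\mathcal Q_0,\mathcal Q_1$ equals that of the balls for every prior. Let $\mathcal Q_0',\mathcal Q_1'$ be any other classes that contain the respective measures $G\times\lambda$ and have LFDs in the sense of (1). Then, for every $n$ and $\rho$, their minimax risk is at least that of $\mathcal Q_0,\mathcal Q_1$.*

*Proof.* The first part uses the coupling argument of [1], [4]. Under $\mathcal H_0$, successive conditional quantile couplings give i.i.d. variables $\hat\Lambda_i\sim P_0$ with $\Lambda(Y_i,U_i)\le\hat\Lambda_i$. For both tests, a decision for $\mathcal H_1$ is preserved when the increments are increased. This bounds the false alarm probability. The argument under $\mathcal H_1$ is symmetric. Since $S_n$ is the log-likelihood ratio of $\hat Q_1^n$ to $\hat Q_0^n$, the fixed sample size test is Bayes for its own worst-case pair, and hence minimax.

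For $n=1$, its risk is $V(\rho)$ by (8) and (12). Let $Q_0',Q_1'$ be LFDs of the other classes. By (1), their Bayes risk equals the worst-case risk of their likelihood ratio test. That test is also a randomized rule for the balls, so this risk is at least $V(\rho)$ for every $\rho$.

Blackwell's theorem [12] states that, for two hypotheses, such an ordering of Bayes risks for all priors implies that one experiment is a randomization of the other. Thus the distributions of the likelihood ratio under $Q_0',Q_1'$ arise from $P_0,P_1$ through a common Markov kernel. Applying this kernel to each sample gives the same ordering of the $n$-sample Bayes risks, and the assertion follows. ∎

*Remark IV.1.* The error bounds are valid over the entire balls and can be computed from $V$ through (13). For $n>1$, the tests are not claimed to be minimax for the balls themselves. For fixed $n$, bounds of this type also arise from the composition of trade-off functions [13]. Here they are met by a sum of per-sample statistics that depend on neither the sample size nor the threshold.

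## V. Conclusion

It has been shown that the minimax rules for KL balls, and for all balls whose generators satisfy (B), are the threshold tests of one randomized likelihood ratio. If one hypothesis is simple, (B) is not needed. After one uniform variable is appended to the observation, the balls can be enlarged to classes with LFDs in Huber's sense, with no increase of the single-sample minimax risk at any prior. Among all enlargements that have LFDs, this one has the smallest minimax risk at every sample size. The uniform variable is indispensable unless the nominal likelihood ratio is two-valued, and a five-point example shows that smoothness and strict convexity of the divergence are not sufficient.
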